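# Lifted Inference with Graph Minor Axioms: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted First Order Model Counting (WFOMC) for the two-variable logic with counting quantifiers, C², takes time polynomial in the domain size. This remains true when one relation is required to be acyclic, connected or a forest, but little is known about where the list of such *liftable* axioms ends. We classify all axioms given by a minor-closed class of graphs, or by a Boolean combination of such classes. If the class or its complement has bounded treewidth, the axiom is liftable. In every other case, there is a fixed C² sentence whose unweighted model count under the axiom is #P₁-complete. Thus, unless #P₁ ⊆ FP, excluding a graph $H$ as a minor is liftable exactly when $H$ is planar. The lower bound rests on a method that we call *counting by gluing*. It also applies to string graphs and to the existence of two disjoint paths.

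**Highlights**

- Every axiom defined by finitely many minor tests is liftable or #P₁-hard.
- Planarity, bounded genus and $K_t$-minor-freeness for $t\ge5$ are hard.
- Hardness needs one axiomatized relation, no weights and no cardinality constraints.
- An explicit language contains all the liftable axioms of this family.

**Keywords:** Lifted Inference, Weighted Model Counting, Graph Minors, Treewidth, Enumerative Combinatorics, Counting Complexity

## 1. Introduction

Exact inference in Markov Logic Networks and related models amounts to evaluating
$$\mathrm{WFOMC}(\Phi,n)=\sum_{\omega\models\Phi}\mathrm w(\omega),$$
where $\omega$ ranges over the interpretations on a domain of $n$ elements. A sentence $\Phi$ is *domain-liftable* if this takes time polynomial in $n$. All C² sentences are domain-liftable [2, 4], whereas three variables already allow hard sentences [3].

Malhotra, Bizzaro and Serafini [1] proved that C² stays liftable when one relation must form a directed acyclic graph, a connected graph or a forest. They asked whether some formal language captures all tractable counting problems on labeled structures. Further liftable axioms have been found since [7]. To show that a language is complete, however, one needs a lower bound for every axiom that it leaves out.

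We prove such lower bounds for the axioms of graph minor theory. The forest axiom excludes $K_3$ as a minor. Other choices of excluded minors give outerplanar, series-parallel, planar, bounded-genus and linklessly embeddable graphs. Our main result, Theorem 8, treats every Boolean combination $\mathcal C$ of minor-closed classes:

> If $\mathcal C$ or its complement has bounded treewidth, the axiom "$R$ forms a graph in $\mathcal C$" is liftable. Otherwise, model counting under this axiom is #P₁-complete for some fixed C² sentence.

The tractable half is a short consequence of a recent algorithm of Zou et al. [11]. Our contribution is the hard half. Together they answer the question of [1] for this family of axioms.

A large planar grid can carry a computation, but a C² sentence cannot force its models to be grids. Its models also include grids with crossings, and grids with non-planar pieces attached along small cuts. An arbitrary minor-closed class accepts some of these and rejects others. We glue the models to finitely many fixed graphs and take a signed sum of the resulting counts. The sum is chosen so that all crossings cancel and the attached pieces contribute independently. A change of variables in the generating function then removes the pieces, and Euler's formula forces what remains to be a grid.

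The result also limits WFOMC as a tool for enumeration. Labeled planar graphs can be counted in polynomial time [20], but planar graphs whose vertex colors obey fixed local rules cannot, unless #P₁ ⊆ FP.

Sections 2 and 3 give related work and background. Section 4 introduces counting by gluing. Sections 5 and 6 extract the planar cores and prove that counting them is hard. Section 7 proves the dichotomy, and Section 8 treats further axioms.

## 2. Related Work

Liftability is known for trees [5], linear orders [6], and the axioms of [1]. Kuang et al. [7] derive these from graph polynomials and add bipartiteness and strong connectivity. Zou et al. [11] count colored graphs of bounded treewidth that satisfy a monadic second-order (MSO) sentence. Our dichotomy shows that, among proper minor-closed classes, their treewidth hypothesis cannot be relaxed.

Earlier lower bounds use three variables [3], axioms on two relations [8, 9], or a function symbol [10]. We take our hard tiling problem from [8]. To our knowledge, the complexity of C² with the planarity axiom alone was open. Particular coloring models on planar maps, such as the Potts model, are governed by explicit functional equations [21].

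We use several classical ideas. Finitely many gluing types suffice to decide an MSO property [17]. Extracting highly connected cores by substitution in generating functions goes back to Tutte [18], and was used for cubic graphs by Wormald [19]. Section 6 is a discharging argument. The main new step is Lemma 4, which makes core extraction available in every hard class without a structure theorem for that class.

## 3. Background

### 3.1. Basic Notation

We write $[n]=\{1,\dots,n\}$ and $|\mathbf k|=\sum_i k_i$. The truth value of a statement $A$ is $[\![A]\!]\in\{0,1\}$.

Graphs are finite and simple. Multigraphs may have loops and parallel edges, and are *subcubic* if all degrees are at most three. We write $H\preceq G$ if $H$ is a minor of $G$, and $\sqcup$ for disjoint union. The graph $G^{(2)}$ is obtained from a multigraph $G$ by subdividing each edge twice. All drawings are piecewise linear.

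### 3.2. Weighted First Order Model Counting

Each predicate has a rational weight for its true ground atoms and one for its false ground atoms. The weight of an interpretation is the product over all ground atoms. We write FOMC when all weights are 1.

An *axiom* $\mathcal A$ is an isomorphism-invariant condition on interpretations. It is *liftable* if $\mathrm{WFOMC}(\Phi\wedge\mathcal A,n)$ is computable in time polynomial in $n$ for every fixed C² sentence $\Phi$ and fixed weights. For a class of graphs $\mathcal C$, the axiom $\mathcal C(R)$ says that $R$ is symmetric and irreflexive and forms a graph in $\mathcal C$.

The class #P₁ consists of the #P functions with unary input [12]. Hardness always refers to polynomial-time Turing reductions.

**Theorem 1** ([2, 4]). *C² is domain-liftable. Moreover, for every C² sentence $\Phi$ there is a quantifier-free $\Phi'(x,y)$ such that, for every axiom $\mathcal A$, computing $\mathrm{WFOMC}(\Phi\wedge\mathcal A,n)$ reduces in polynomial time to computing $\mathrm{WFOMC}(\forall xy.\Phi'\wedge\mathcal A,n)$ with the weights given as input.*

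**Theorem 2** ([8, Lemma 3.2]). *There is a finite set of tiles, with horizontal and vertical compatibility relations and tiles $t_1,\dots,t_4$, for which the following problem is #P₁-hard. Given $r,s\ge1$ in unary, count the tilings of the square of side $r+s+2$ whose first row is $t_1t_2t_3^{\,r}t_4^{\,s}$.*

Cardinality constraints are usually removed by varying the weights. The next lemma, proved in the appendix, removes them without weights.

**Lemma 1.** *Let $\Phi$ be a C² sentence, with predicates of arity at most two, in whose models the unary predicates $U_1,\dots,U_u$ partition the domain. Let $\mathcal A$ be an axiom whose truth in a model of $\Phi$ is unchanged by adding elements that occur in no relation. Let $a(\mathbf k)$ be the number of models of $\Phi\wedge\mathcal A$ on $[|\mathbf k|]$ with $|U_i|=k_i$ for all $i$. Then there is a C² sentence $\Phi^*$ such that $a(\mathbf k)$ is computable in time polynomial in $|\mathbf k|$ with an oracle for $\mathrm{FOMC}(\Phi^*\wedge\mathcal A,\cdot)$.*

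### 3.3. Graph Minors

**Theorem 3** (Robertson and Seymour [13]).

1. *Every minor-closed class of graphs, or of multigraphs, is defined by finitely many excluded minors.*
2. *For fixed $H$, one can test $H\preceq G$ in polynomial time.*
3. *A minor-closed class of graphs has bounded treewidth if and only if it omits a planar graph.*

**Definition 1.** A class of graphs is *minor-definable* if, for some $h$, membership of $G$ depends only on which graphs with at most $h$ vertices are minors of $G$.

By Theorem 3, these are exactly the finite Boolean combinations of minor-closed classes. They are MSO-definable.

We use the two paths theorem of Seymour and Thomassen [14] in the following form.

**Theorem 4** ([15, (2.4)]). *Let $v_1,\dots,v_4$ be distinct vertices of a graph $G$. Then one of the following holds.*

1. *There are vertex-disjoint paths from $v_1$ to $v_3$ and from $v_2$ to $v_4$.*
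2. *Some set of at least two vertices, containing no $v_i$, has at most three neighbors outside itself.*
3. *$G$ can be drawn in a disc with $v_1,\dots,v_4$ on the boundary in this order.*

The next result is the irrelevant vertex theorem [13, XIII and XXII], in the version that deletes a whole central subwall of a homogeneous flat wall [16]. It is not needed for the minor-closed case of the dichotomy.

**Theorem 5.** *For all $h,k$ there is $w$ with the following property. Every graph $G$ with treewidth at least $w$ and no $K_h$ minor has a vertex set $W$ such that $G[W]$ has a $k\times k$ grid minor, and every minor of $G$ with at most $h$ vertices is a minor of $G-W$.*

## 4. Main Approach: Counting by Gluing

**Definition 2.** A *pole* is a subcubic multigraph with four distinct *terminals*, numbered $1,\dots,4$, each of degree at most one. Its other vertices are *inner*.

- The *gluing* $E\oplus X$ of two poles identifies equally numbered terminals.
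- The *mirror image* $\bar X$ reverses the numbering.
- A *rooted minor* is a minor formed without deleting a terminal or merging two terminals.
- The *cross* is the pole with edges $13$ and $24$ and no inner vertex.

**Definition 3.** A *hole* in a drawing is a closed disc that meets the drawing in exactly four vertices. These *marked* vertices lie on its boundary, have degree at most one, and are numbered clockwise.

An *$r$-frame* $\Gamma$ is a subcubic multigraph drawn without crossings on the oriented sphere, with a list of $r$ disjoint holes. We write $\Gamma[X_1,\dots,X_r]$ for the result of identifying the terminals of $X_j$ with the marked vertices of the $j$th hole.

A *disc $r$-frame* is defined in the same way, but is drawn in a closed disc with the holes in its interior. It meets the outer boundary in exactly four further vertices of degree at most one, numbered clockwise. These are the terminals of the pole $\Gamma[X_1,\dots,X_r]$. A pole is *planar* if it can be drawn as a disc $0$-frame.

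**Definition 4.** A class $\mathcal F$ of poles is *flat* if:

- **F1.** Every pole that is a rooted minor of a member is a member.
- **F2.** If $X_1,\dots,X_r\in\mathcal F$, where $r\ge0$, then $\Gamma[X_1,\dots,X_r]\in\mathcal F$ for every disc $r$-frame $\Gamma$.
- **F3.** $\mathcal F$ is closed under mirror images.
- **F4.** The cross is not in $\mathcal F$.

**Example 1.** The poles with no two disjoint paths from 1 to 3 and from 2 to 4 form a flat class. Only F2 needs an argument. Two such paths in $\Gamma[X_1,\dots,X_r]$ would traverse each $X_j$ in at most two segments, whose ends do not alternate around the hole. We could then draw the paths in the disc without a crossing, which is impossible.

**Lemma 2.** *If a pole has at most three non-isolated terminals, its membership in a flat class is invariant under all permutations of the terminals.*

*Proof.* Let $X\in\mathcal F$, and let $X'$ be a permuted copy. After replacing $X$ by $\bar X$ if necessary, the permutation preserves the cyclic order of the non-isolated terminals. Disjoint arcs in an annulus then join these terminals to their new positions. This gives a disc 1-frame $\Gamma$ such that $X'$ is a rooted minor of $\Gamma[X]$. ∎

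**Lemma 3.** *For any $r$-frames $\Gamma_1,\dots,\Gamma_p$ there is an $r$-frame $\Gamma$ such that $\Gamma_j[\mathbf X]\preceq\Gamma[\mathbf X]$ for all $j$ and all lists $\mathbf X$ of $r$ poles.*

*Proof.* Apply orientation-preserving homeomorphisms so that the frames have the same holes and marked vertices, and are otherwise in general position. Overlay them and make each crossing a vertex. The overlay contains a subdivision of each $\Gamma_j$.

Shrink each hole, and join each old marked vertex by an edge to a new marked vertex on the smaller hole. Finally, split every vertex of degree above three into a subcubic tree, keeping the drawing plane. Contracting the new edges restores the overlay. ∎

We can now show that a flat class is a linear combination of membership tests.

**Lemma 4 (Counting by Gluing).** *Let $g$ be a $\{0,1\}$-valued function on subcubic multigraphs such that:*

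- **G1.** *For some multigraphs $H_1,\dots,H_p$, the value $g(G)$ depends only on $\mu(G)=\{j:H_j\preceq G\}$.*
- **G2.** *$g(G)=1$ whenever $G$ is planar.*
- **G3.** *For some multigraph $K$, $g(G)=0$ whenever $K\preceq G$.*

*Then there are a flat class $\mathcal F$, finitely many poles $E_t$, and rationals $c_t$ such that every pole $X$ satisfies*
$$[\![X\in\mathcal F]\!]=\sum_t c_t\,g(E_t\oplus X).\tag{1}$$
*Moreover, adding isolated vertices to $E_t\oplus X$ does not change its value under $g$.*

*Proof.* We may assume $H_1=K$.

**Step 1: a function of multiplicities.** Call $X$ and $X'$ equivalent if $\mu(E\oplus X)=\mu(E\oplus X')$ for all poles $E$. Containing a fixed minor is an MSO property of the incidence structure, so the set $I$ of equivalence classes is finite [17]. Mirroring induces an involution on $I$.

For a list $\mathbf X$ of $r$ poles, let $\mu^*(\mathbf X)$ be the union of the sets $\mu(\Gamma[\mathbf X])$ over all $r$-frames $\Gamma$. It is unchanged by reordering the list or by replacing a pole with an equivalent one. Hence it depends only on the vector $\mathbf m\in\mathbb N^I$ of class multiplicities.

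By Lemma 3, a single frame $\Gamma$ attains the union. Put $f(\mathbf m)=g(\Gamma[\mathbf X])$ for such a frame. By G1, $f(\mathbf m)$ is determined by $\mu^*(\mathbf m)$. We record four facts.

(a) There is $\theta\ge1$ such that $\mu^*(\mathbf m)$ depends only on the numbers $\min(m_i,\theta)$. Indeed, $\mu^*$ is monotone, since a hole with isolated marked vertices can be added to any frame. By Dickson's lemma, each set $\{\mathbf m:j\in\mu^*(\mathbf m)\}$ has finitely many minimal elements. Let $\theta$ bound their coordinates.

(b) $f$ is invariant under the involution on $I$. To see this, reflect the sphere and reverse the numbering on every hole.

(c) $f(\mathbf 0)=1$, by G2.

(d) $f(\mathbf m)=0$ if the class of the cross has multiplicity at least $\theta$. Indeed, $K$ is a minor of some subcubic multigraph. Draw that multigraph with finitely many crossings, and cut a hole around each crossing. Filling these holes with crosses gives a $K$ minor. Now apply monotonicity, (a) and G3.

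**Step 2: inclusion-exclusion.** For $S\subseteq I$, define
$$f_S(\mathbf m)=\sum_{S\subseteq T\subseteq I}(-1)^{|T\setminus S|}f(\mathbf m+\theta\mathbf 1_T).\tag{2}$$
Summing over $S$ cancels all terms with $T\neq\emptyset$. Hence $\sum_S f_S(\mathbf 0)=f(\mathbf 0)=1$. By (b), a set $S$ and its mirror image contribute the same integer. Since the total is odd, some mirror-invariant $S$ has $f_S(\mathbf 0)\ne0$. Fix such an $S$, and let $\mathcal F$ be the union of the classes in $S$.

**Step 3: $\mathcal F$ is flat.** F3 holds by the choice of $S$. If the class of the cross were in $S$, every term of (2) would vanish by (d). This proves F4.

Let $X$, of class $i$, be obtained from $X_1,\dots,X_r\in\mathcal F$ as in F1 (with $r=1$) or F2. Let $i_1,\dots,i_r\in S$ be their classes. Taking a rooted minor of an inserted pole gives a minor of the whole multigraph, and placing a disc frame in a hole of a frame gives a frame. So, in both cases,
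$$\mu^*(\mathbf m)\subseteq\mu^*(\mathbf m+\mathbf e_i)\subseteq\mu^*(\mathbf m+\mathbf e_{i_1}+\dots+\mathbf e_{i_r}).$$
If $\mathbf m\ge\theta\mathbf 1_S$, the outer sets are equal by (a). Repeating this gives $f(\mathbf m+\theta\mathbf e_i)=f(\mathbf m)$ for all such $\mathbf m$. If $i\notin S$, the terms for $T$ and $T\cup\{i\}$ in $f_S(\mathbf 0)$ therefore cancel in pairs, a contradiction. Hence $X\in\mathcal F$.

**Step 4: the identity.** By (a), $f_S(\mathbf m)$ does not depend on the coordinates in $S$. It vanishes if $m_i\ge\theta$ for some $i\notin S$, again by pairing $T$ with $T\cup\{i\}$. So the vectors $\mathbf m$ supported outside $S$ with $f_S(\mathbf m)\ne0$ form a finite nonempty set. Choose a maximal one, $\mathbf m^*$. Then, for every $i\in I$,
$$f_S(\mathbf m^*+\mathbf e_i)=f_S(\mathbf m^*)\,[\![i\in S]\!].\tag{3}$$

For each $T\supseteq S$, fix a list of poles with multiplicities $\mathbf m^*+\theta\mathbf 1_T$. For every $i\in I$, choose a frame attaining $\mu^*$ for this list followed by a pole of class $i$. Combine these finitely many frames by Lemma 3, and fill all holes but the last with the fixed list. The result is a pole $E_T$ such that
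$$\mu(E_T\oplus X)=\mu^*(\mathbf m^*+\theta\mathbf 1_T+\mathbf e_i)$$
whenever $X$ has class $i$. Equations (2) and (3) now give (1), with $c_T=(-1)^{|T\setminus S|}/f_S(\mathbf m^*)$.

Isolated vertices can be regarded as part of the frame. Adding them cannot decrease $\mu$, and cannot increase it beyond $\mu^*$. ∎

**Remark 1.** The parity argument in Step 2 is what secures F3. Without F3, whether a piece may be attached could depend on its orientation in the plane, which a sentence about the abstract graph does not control.

## 5. Counting Planar Cores

Fix a flat class $\mathcal F$. We show that counting its members allows us to count a family of planar poles that does not depend on $\mathcal F$.

### 5.1. Splitting along Small Cuts

**Definition 5.** Let $b=(b_1,\dots,b_k)$ be one of the six words $\emptyset,11,22,33,123,3333$. A *$b$-pole* is a loopless pole with edges colored $1,2,3$ such that:

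- every inner vertex has exactly one edge of each color;
- terminal $j\le k$ has one edge, of color $b_j$;
- the other terminals are isolated.

For a set $U$ of inner vertices, let $d(U)$ be the number of edges leaving $U$. A $b$-pole is *anchored* if every component contains a terminal. It is *reduced* if $d(U)\ge3$ for all nonempty $U$, and *prime* if $d(U)\ge4$ whenever $|U|\ge2$. Membership in $\mathcal F$ ignores the colors.

For each color, the number of edges of that color leaving $U$ has the parity of $|U|$. Hence $d(U)\ne1$. If $d(U)=2$, the two edges have the same color, and if $d(U)=3$, the three edges have distinct colors. We also use submodularity:
$$d(U\cup U')+d(U\cap U')\le d(U)+d(U').\tag{4}$$

In an anchored pole, every nonempty $U$ has $d(U)\ge2$. So when $k\le3$, the inner vertices induce a connected or empty multigraph. An anchored pole has no nontrivial automorphism that preserves colors and terminals.

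To *substitute* an $ii$-pole for an edge of color $i$, delete the edge and identify its ends, in a fixed order, with terminals 1 and 2. To substitute a $123$-pole for an inner vertex $v$, replace $v$ by the inner part of the pole, and reattach the edge of color $i$ at $v$ to the former neighbor of terminal $i$. Unused terminals are discarded.

A *trimmed* pole is obtained from a reduced $123$-pole by substituting anchored poles for the edges between its inner vertices.

**Lemma 5.** *Take a prime $b$-pole $C$. Substitute a trimmed pole for each inner vertex and an anchored $ii$-pole for each edge of color $i$. Up to isomorphism, this produces every anchored $b$-pole exactly once.*

We call $C$ the *core* and the substituted poles the *parts*.

*Proof.* We first treat cuts of size two. In an anchored pole, consider the maximal sets $U$ with $d(U)=2$. They are disjoint by (4). They are nonadjacent, since the union of two adjacent ones would have $d\le2$. Replace each set, with its two leaving edges, by one edge of the same color. The result is reduced, because a nonempty set with $d\le2$ would lift to such a set in the original pole, and all those have been removed.

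Conversely, substitute anchored poles for the edges of a reduced pole. The result is anchored, and each substituted pole contains a path between the ends of its edge. So a set containing an original inner vertex has $d\ge3$. A set with $d=2$ therefore avoids these vertices, and it lies in one substituted pole, since each pole that it meets contributes at least two. Hence this decomposition is unique.

Next consider a reduced pole. The maximal sets with $d=3$ cover the inner vertices, and are disjoint by (4). Each defines a reduced $123$-pole, and contracting them gives a prime pole.

Conversely, substitute reduced $123$-poles, with inner sets $U_v$, for the inner vertices $v$ of a prime pole. If $U$ meets $U_v$, then (4) gives $d(U\cup U_v)\le d(U)$. So enlarging $U$ to the union of the sets $U_v$ that it meets does not increase $d$. It follows that the result is reduced, and that every set with $d=3$ lies in one $U_v$. This decomposition is also unique.

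Finally, combine the two decompositions, grouping each $U_v$ with the poles substituted for its internal edges. ∎

For a general $b$-pole $X$, let $X_0$ be the $\emptyset$-pole formed by its components without terminals. The core and parts of $X$ are those of the remaining anchored pole.

**Lemma 6.** *A $b$-pole $X$ belongs to $\mathcal F$ if and only if its core $C$ is planar, and $X_0$ and all its parts belong to $\mathcal F$.*

*Proof.* Suppose the conditions hold. Draw $C$ in the disc. Cut a hole around each inner vertex, a hole in each edge, and one more hole for $X_0$, adding isolated marked vertices as needed. By Lemma 2, the parts can be inserted with their terminals in the required order. The result is in $\mathcal F$ by F2, and it has $X$ as a rooted minor.

Conversely, let $X\in\mathcal F$. Then $X_0\in\mathcal F$ by F1. Any part can be contracted back to a vertex or an edge, so $C\in\mathcal F$ as well.

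Apply Theorem 4 to $C$, which has no parallel edges because it is prime. The first alternative contradicts F1 and F4. Suppose the second holds for a set $U_0$. Let $U$ consist of $U_0$ and those outside neighbors that have at least two edges to $U_0$. All these vertices are inner. Each of the at most three outside neighbors accounts for at most one edge leaving $U$, so $d(U)\le3$. This contradicts primeness. Hence $C$ is planar.

Let $v$ be an inner vertex of $C$. Every inner set containing $v$ has $d\ge3$. By Menger's theorem, there are three edge-disjoint paths from $v$ to the terminals. Since $C$ is subcubic and terminals have degree at most one, these paths meet only in $v$. In $X$, contract all parts except the one at $v$, contract the three paths, and delete the rest. We obtain the part at $v$ with permuted terminals. It lies in $\mathcal F$ by F1 and Lemma 2.

For an edge of $C$, argue in the same way with two paths from a vertex subdividing that edge. ∎

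### 5.2. Generating Functions

Fix a finite set $\Lambda$ and variables $\mathbf x=(x_{\alpha\beta\gamma})_{\alpha,\beta,\gamma\in\Lambda}$. A *marking* of a $b$-pole assigns an element of $\Lambda$ to each edge. Its weight is the product, over the inner vertices, of $x_{\alpha\beta\gamma}$, where $\alpha,\beta,\gamma$ mark the incident edges of colors $1,2,3$.

Let $X(\mathbf x)$ be the tensor whose entry at $\lambda\in\Lambda^k$ is the total weight of the markings that give $\lambda_j$ to the edge at terminal $j$. Define
$$A_b(\mathbf x)=\sum_{m\ge0}\frac1{m!}\sum_X X(\mathbf x),\qquad P(\mathbf x)=\sum_C C(\mathbf x).$$
Here $X$ ranges over the $b$-poles in $\mathcal F$ with inner vertex set $[m]$, and $C$ over the isomorphism classes of planar prime $3333$-poles.

**Proposition 1.** *The coefficients of $P$ up to degree $n$ can be computed in polynomial time from those of the six series $A_b$ up to degree $n$.*

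*Proof.* By Lemma 6, the components without terminals contribute an independent factor $A_\emptyset$, whose constant term is 1. Anchored poles have no automorphisms. So $B_b=A_b/A_\emptyset$ is the sum of $X(\mathbf x)$ over the isomorphism classes of anchored $b$-poles in $\mathcal F$.

The matrix $B_{ii}$ is symmetric by Lemma 2. Its constant term is the identity, contributed by the single edge. The binomial series therefore gives a symmetric invertible matrix $M_i$ with $M_i^2=B_{ii}$ and the same constant term.

Let $V$ be the sum of $X(\mathbf x)$ over the isomorphism classes of trimmed poles in $\mathcal F$. The only prime $123$-pole has one inner vertex, so Lemmas 5 and 6 give
$$B_{123}=(M_1^2\otimes M_2^2\otimes M_3^2)V.$$
We can thus compute the tensor
$$\mathbf y(\mathbf x)=(M_1\otimes M_2\otimes M_3)V=(M_1^{-1}\otimes M_2^{-1}\otimes M_3^{-1})B_{123}.$$

By the same lemmas, $B_{3333}$ is obtained by placing $V$ on the inner vertices and $M_i^2$ on the edges of color $i$ of each planar prime pole, and summing. Assign one factor $M_i$ to each end of each edge. This gives
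$$B_{3333}(\mathbf x)=M_3^{\otimes4}\,P(\mathbf y(\mathbf x)).\tag{5}$$
The $123$-pole with one inner vertex is planar, hence in $\mathcal F$. So $\mathbf y(\mathbf x)$ equals $\mathbf x$ plus terms of higher degree. It has a compositional inverse, and (5) determines $P$.

The number of variables is fixed, so the truncated series have polynomially many terms. Reciprocals, square roots and compositional inverses are computed degree by degree. In each of them, a coefficient of degree $e$ is a sum of $2^{O(e)}$ terms. Each term is a product of at most $e$ input coefficients and a dyadic constant with $O(e)$ bits. The coefficients of the $A_b$ have polynomial size and common denominator $n!$, so all numbers have polynomial size. ∎

## 6. Counting Tilings with Planar Cores

We now prove that $P$ is hard for a suitable $\Lambda$. The intended cores come from a *pillow*: two square grids, front and back, glued along their boundaries. Each cell is represented by a 4-cycle, with one vertex for each of its sides.

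### 6.1. Local Rules

Let $\mathsf N,\mathsf E,\mathsf S,\mathsf W$ be the four unit vectors. A *cell type* $\tau$ consists of:

- a position in $\mathbb Z_4^2$;
- a side, front or back;
- a *border set* $B\subseteq\{\mathsf N,\mathsf E,\mathsf S,\mathsf W\}$ with no two opposite directions.

A front type also carries a tile from Theorem 2. A front type with $\mathsf S\in B$ further carries a *phase* $\varphi\in[4]$. Its tile is then $t_\varphi$, and $\varphi=1$ if $\mathsf W\in B$.

A *label* is a pair $(\tau,p)$, where the direction $p$ is called the *port*. A vertex labeling of a 3-edge-colored cubic multigraph is *valid* if it obeys these rules.

- An edge of color 1 joins labels of the same type, with ports $\mathsf N,\mathsf E$ or $\mathsf S,\mathsf W$.
- An edge of color 2 joins labels of the same type, with ports $\mathsf E,\mathsf S$ or $\mathsf W,\mathsf N$.
- An edge of color 3, from $(\tau,p)$ to $(\tau',p')$, is a flip or a step.
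  - In a *flip*, $p'=p\in B$. The positions and border sets agree, and the sides differ.
  - In a *step*, $p\notin B$ and $p'=-p\notin B'$. The sides agree, the position increases by $p$, and $B,B'$ agree on the directions perpendicular to $p$. On the front, the tiles are compatible in direction $p$. If both types have phases, these read $12$, $23$, $33$, $34$ or $44$ from west to east.

A vertex is *special* if $|B|=2$ and its port belongs to $B$.

Given a planar prime $3333$-pole $C$, form $\hat C$ by joining its terminals in a 4-cycle with colors $1,2,1,2$. Then $\hat C$ is connected, cubic and planar. We always label its terminals $(\tau_0,\mathsf N),(\tau_0,\mathsf E),(\tau_0,\mathsf S),(\tau_0,\mathsf W)$, where $\tau_0$ is the back type with position $(1,1)$ and border set $\{\mathsf S,\mathsf W\}$.

### 6.2. Forcing the Grid

**Lemma 7.** *If $\hat C$ has a valid labeling with exactly 16 special vertices, then it represents a rectangular pillow, and the labels give the correct sides, borders, ports and positions modulo 4.*

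*Proof.* A *corner* is a pair of edges at a vertex. We assign charges to corners.

- A corner with colors 1 and 2 has charge $1/4$.
- At a vertex with port $p$, consider the corner between the edge of color 3 and the edge of color 1 or 2 leading to port $p'$. It has charge $1/4$ if $p,p'\in B$, and $1/8$ otherwise.

If $\hat C$ has $\nu$ vertices, the total charge is $\nu/2+16/8$. By Euler's formula, this equals the number of faces of a plane drawing. Each corner lies on exactly one face. The edge coloring excludes bridges, so every face is bounded by a cycle.

We claim that every cycle has charge at least 1. A cycle without color 3 has length divisible by four, because its ports rotate. Its charge is a quarter of its length.

Now take a cycle with $k\ge1$ edges of color 3. They separate $k$ *passes*, which are paths in colors 1 and 2. A pass with $q$ edges has charge at least $q/4$. Call a pass special if $q=1$ and both its ports lie in $B$. Its charge is then $1/2$. The cycle returns to its initial side and position, so it has an even number of flips and an even number of steps. There are three cases.

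1. There are two steps and no flips. The steps are opposite, so each pass begins and ends with the same port. Each pass has $q\ge4$, and the charge exceeds 1.
2. There are two flips and no steps. Each pass begins and ends with a port in $B$, so it is special or has $q\ge3$. The charge is at least 1, with equality only for two special passes.
3. We have $k\ge4$. The charge is at least 1, with equality only for four non-special passes of one edge each.

This proves the claim. Hence every face has charge exactly 1.

In the equality cases of 2 and 3, no corner has colors 1 and 2. So every cycle in these two colors is a face of length four. We call it a *cell*. Write $p(c)$ for the cell reached from the cell $c$ through port $p$.

Let $p,p'$ be perpendicular. Consider the face other than $c$ on the edge between these two ports of $c$. If $p,p'\in B(c)$, it is as in case 2, and
$$p(c)=p'(c).\tag{6}$$
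Otherwise it is as in case 3. Its four edges of color 3 alternate between the two axes. On each axis, they are two flips or two opposite steps, since the position returns modulo 4. A move along one axis preserves the border directions on the other. The cell opposite to $c$ on this face is therefore
$$p'(p(c))=p(p'(c)).\tag{7}$$

Let $c'$ be the cell formed by the terminals, and let $c=\mathsf S(c')=\mathsf W(c')$. Eastward steps are injective, and none leads to $c$. Starting at $c$, they therefore trace a row of $a\ge2$ distinct cells, ending at an eastern border. Northward steps similarly trace a column of $a'\ge2$ cells.

By (7) and the preservation of borders, induction on $j$ shows that the cells
$$c_{ij}=\mathsf E^{\,i-1}\mathsf N^{\,j-1}(c),\qquad i\in[a],\ j\in[a'],$$
have the steps and border sets of a rectangle. They are distinct, because $i-1$ and $j-1$ are the numbers of steps to the western and southern borders.

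The cell $c'$ generates a back rectangle in the same way. By (7), flips match the two southern rows and the two western columns cell by cell, so the dimensions agree. Equation (6) at the south-east and north-west corners, followed by (7), matches the other two borders. The two rectangles are thus closed under all edges. Since $\hat C$ is connected, they make up all of it. ∎

**Lemma 8.** *For $m\ge2$, the $m\times m$ pillow is represented by $\hat C$ for a planar prime pole $C$.*

*Proof.* The pillow is a quadrangulation $Q$ of the sphere, and $Q$ is simple and bipartite. Add a vertex in each face and join it to the four vertices of that face. The resulting simple triangulation is dual to $\hat C$.

Each of its triangles consists of one added vertex and two adjacent vertices of the corresponding face of $Q$. These are consecutive on that face, so the triangle bounds a face. By duality, every nonempty edge cut of $\hat C$ with at most three edges isolates a single vertex. The complement of an inner set contains four terminals, so $C$ is prime. It is planar because the terminal cell bounds a face of $\hat C$. ∎

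**Proposition 2.** *There is a finite set $\Lambda$ for which computing the coefficients of $P$ up to degree $n$, with $n$ in unary, is #P₁-hard.*

*Proof.* Let $J_i$ be the symmetric 0/1 matrix of label pairs allowed on an edge of color $i$. Its diagonal is zero. For distinct labels $\ell,\ell'$, put $u=e_\ell+e_{\ell'}/2$ and $v=\sqrt{-1}\,(e_\ell-e_{\ell'}/2)$. Then
$$uu^{\top}+vv^{\top}=e_\ell e_{\ell'}^{\top}+e_{\ell'}e_\ell^{\top}.$$
Hence $J_i=L_iL_i^{\top}$ for matrices $L_i$ over $\mathbb Q(\sqrt{-1})$. After padding with zero columns, they have a common column set $\Lambda$.

In $P$, substitute
$$x_{\alpha\beta\gamma}=\sum_\ell z_\ell\,L_1(\ell,\alpha)L_2(\ell,\beta)L_3(\ell,\gamma),$$
and contract each terminal index with the row of $L_3$ for that terminal's label. Summing over the mark of an edge of color $i$ now produces an entry of $J_i$. So the coefficient of $\prod_\ell z_\ell^{k_\ell}$ counts the validly labeled graphs $\hat C$ with $k_\ell$ inner vertices of label $\ell$.

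Given $r,s$, let $m=r+s+2$. Add the coefficients of degree $8m^2-4$ for which $\hat C$ has:

- 16 special vertices;
- $8m$ vertices with $\mathsf S\in B$, and $8m$ with $\mathsf W\in B$;
- $4r$ vertices of phase 3.

By Lemmas 7 and 8, this sum counts the valid labelings of the $m\times m$ pillow with $r$ cells of phase 3. Only the tiles remain to be chosen, and the southern row must be $t_1t_2t_3^{\,r}t_4^{\,s}$. The sum is therefore the number of tilings in Theorem 2. ∎

## 7. WFOMC with Minor Axioms

### 7.1. Liftable Axioms

For a class $\mathcal C$, a number $u$ of colors, and weights $\lambda_i$ and $\beta_{ij}=\beta_{ji}$, define
$$Z_{\mathcal C}(n)=\sum_{\substack{G\in\mathcal C\\V(G)=[n]}}\ \sum_{\chi:[n]\to[u]}\ \prod_{v}\lambda_{\chi(v)}\prod_{vv'\in E(G)}\beta_{\chi(v)\chi(v')}.$$

**Theorem 6** ([11, Theorem 2.2]). *Let $\mathcal C$ be MSO-definable and of bounded treewidth, and fix $u$. For nonnegative rational weights, $Z_{\mathcal C}(n)$ is computable in time polynomial in $n$ and the length of the weights.*

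**Proposition 3.** *For every class $\mathcal C$ and C² sentence $\Phi$, computing $\mathrm{WFOMC}(\Phi\wedge\mathcal C(R),n)$ reduces in polynomial time to computing $Z_{\mathcal C}(n)$, for a fixed $u$ and weights in $[n^2+1]$.*

*Proof.* By Theorem 1, it suffices to treat $\forall xy.\Phi'(x,y)$ with input weights. A 1-type is an assignment to the atoms in one variable. Take as colors the 1-types satisfying $\Phi'(x,x)\wedge\neg R(x,x)$, and let $w_i$ be their weights.

For two elements of types $i\le j$, consider the assignments to the atoms involving both that satisfy $\Phi'(x,y)\wedge\Phi'(y,x)$. Let $r^+_{ij}$ be the total weight of those in which $R$ holds in both directions, and $r^-_{ij}$ of those in which it holds in neither.

Interpolating $Z_{\mathcal C}(n)$ gives the number $a(\mathbf k,\mathbf e)$ of colored graphs in $\mathcal C$ with $k_i$ vertices of color $i$ and $e_{ij}$ edges between colors $i$ and $j$. The required count is
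$$\sum_{\mathbf k,\mathbf e}a(\mathbf k,\mathbf e)\prod_iw_i^{k_i}\prod_{i\le j}(r^+_{ij})^{e_{ij}}(r^-_{ij})^{\mathbf k(i,j)-e_{ij}},$$
where $\mathbf k(i,i)=\binom{k_i}2$ and $\mathbf k(i,j)=k_ik_j$ for $i<j$. The sum has polynomially many terms. ∎

**Remark 2.** The counts under $\mathcal C(R)$ and under the complementary class add up to the count of a C² sentence. By Theorem 1, the two problems are polynomial-time equivalent.

### 7.2. Hard Axioms

**Theorem 7.** *Let $\mathcal C$ be a class of graphs, and let $G_0$ be a possibly empty graph. Suppose that*
$$g(G)=[\![G_0\sqcup G^{(2)}\in\mathcal C]\!]$$
*satisfies G1–G3. Then $\mathrm{FOMC}(\Phi\wedge\mathcal C(R),n)$ is #P₁-hard for some C² sentence $\Phi$.*

*Proof.* Take $\mathcal F$, $E_t$ and $c_t$ from Lemma 4, and $\Lambda$ from Proposition 2. By Propositions 1 and 2, it suffices to compute the coefficients of the series $A_b$.

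Fix $t$, a word $b$ of length $k$, and $\lambda\in\Lambda^k$. We describe the graphs $G_0\sqcup(E_t\oplus X)^{(2)}$, for marked $b$-poles $X$, by a sentence $\Phi_{t,b,\lambda}$. Its unary predicates partition the domain. There is one for each vertex of the *fixed part* $G_0\sqcup E_t^{(2)}$. There are also predicates $V_{\alpha\beta\gamma}$ for inner vertices and $H_{i\alpha}$ for half-edges. The sentence states the following.

1. $R$ is symmetric and irreflexive.
2. Each predicate of the fixed part holds for exactly one element, and $R$ induces the fixed part on these elements.
3. An element of $V_{\alpha\beta\gamma}$ has exactly three neighbors, one in each of $H_{1\alpha},H_{2\beta},H_{3\gamma}$.
4. An element of $H_{i\alpha}$ has exactly two neighbors. One is in $H_{i\alpha}$, and the other is not a half-edge.
5. Terminal $j\le k$ has exactly one neighbor outside the fixed part, and it lies in $H_{b_j\lambda_j}$. The other fixed elements have no such neighbor.

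All of this is expressible in C².

A model on $[n]$ with its $m$ inner vertices numbered is the same as a marked $b$-pole on $[m]$ together with a bijection from the vertices of the described graph to $[n]$. Fix the cardinalities of the predicates $V_{\alpha\beta\gamma}$, which determine $m$, $n$ and a monomial. The number of models of $\Phi_{t,b,\lambda}\wedge\mathcal C(R)$ with these cardinalities is then $n!$ times the coefficient of that monomial in
$$\frac1{m!}\sum_X g(E_t\oplus X)\,X(\mathbf x)_\lambda,$$
where $X$ ranges over all $b$-poles on $[m]$. Multiplying by $c_t$ and summing over $t$ gives the coefficient in $A_b$, by (1).

Give the finitely many sentences $\Phi_{t,b,\lambda}$ disjoint sets of unary predicates. Take their disjunction, with each disjunct requiring the predicates of the others to be empty. The predicate cardinalities then identify the disjunct. By the last assertion of Lemma 4, adding isolated vertices to a model does not affect $\mathcal C(R)$. Lemma 1 now supplies the required sentence. ∎

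### 7.3. The Dichotomy

**Theorem 8.** *Let $\mathcal C$ be a minor-definable class of graphs.*

1. *If $\mathcal C$ or its complement has bounded treewidth, then $\mathcal C(R)$ is liftable.*
2. *Otherwise, there is a C² sentence $\Phi$ such that $\mathrm{FOMC}(\Phi\wedge\mathcal C(R),n)$ is #P₁-complete.*

*A minor-closed class falls in the first case exactly when it omits a planar graph or contains all graphs.*

*Proof.* Part 1 follows from Theorem 6, Proposition 3 and Remark 2. The last sentence follows from Theorem 3, since the complement of a proper minor-closed class contains all large complete graphs.

In part 2, membership in #P₁ follows from Theorem 3: guess an interpretation and test it. For hardness, let $h$ be as in Definition 1. The graphs with a $K_h$ minor are all inside $\mathcal C$ or all outside it. By Remark 2, we may assume that they are outside.

We first find a graph $G_0$ such that $G_0\sqcup Q\in\mathcal C$ for every planar $Q$. If $\mathcal C$ is minor-closed, it contains all planar graphs, and we take $G_0$ empty.

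In general, choose $k$ so that the $k\times k$ grid has every planar graph with at most $h$ vertices as a minor. Choose $G_0\in\mathcal C$ with treewidth large enough for Theorem 5, and let $W$ be the set that it provides. Let $H\preceq G_0\sqcup Q$ have at most $h$ vertices. Then $H=H'\sqcup H''$, where $H'\preceq G_0$ and $H''$ is planar. We have $H'\preceq G_0-W$ and $H''\preceq G_0[W]$, so $H\preceq G_0$. Thus $G_0\sqcup Q$ and $G_0$ have the same minors on at most $h$ vertices, and $G_0\sqcup Q\in\mathcal C$.

The function $g$ of Theorem 7 therefore satisfies G2. It satisfies G3 with $K=K_h$. For each graph $H$ with at most $h$ vertices, the multigraphs $G$ with $H\not\preceq G_0\sqcup G^{(2)}$ form a minor-closed class. The finitely many excluded minors of these classes determine $g$, which gives G1. Theorem 7 completes the proof. ∎

**Example 2.** Table 1 lists some instances. In particular, "$R$ has no $H$ minor" is liftable for planar $H$ and hard for every other $H$.

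| Liftable | #P₁-hard |
|---|---|
| forest, outerplanar, series-parallel | planar, non-planar |
| no $K_t$ minor, $t\le4$ | no $K_t$ minor, $t\ge5$ |
| no $K_{2,t}$ minor | no $K_{3,t}$ minor, $t\ge3$ |
| treewidth at most, exactly, or at least $k$ | genus at most, or exactly, $k$ |
| forest after deleting at most $k$ vertices | planar after deleting at most $k$ vertices |
| no $k$ disjoint cycles | linklessly embeddable |

*Table 1: Instances of Theorem 8, for fixed $k$ and $t$.*

**Corollary 1.** *Consider the language of axioms "$R$ has treewidth at most $k$ and satisfies $\psi$", with $\psi$ an MSO sentence about $R$, together with their complements. Every axiom in this language is liftable. Unless #P₁ ⊆ FP, the language expresses every liftable minor-definable axiom.*

*Proof.* The first claim follows as in part 1 of Theorem 8, and the second follows from part 2. ∎

**Example 3.** With positive weights, $Z_{\mathcal C}$ is the normalizing constant of a random graph model in which vertices have types, edges are weighted by the types of their ends, and the graph must lie in $\mathcal C$. By Proposition 3, it is #P₁-hard for every class in part 2 of Theorem 8, for some fixed number of types. This holds even for positive integer weights given in unary. So the axiom alone causes hardness when all other constraints are soft.

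## 8. Induced Minors, Subdivisions and Disjoint Paths

Theorem 7 only examines subdivided subcubic graphs, so it reaches classes that are not minor-definable.

**Corollary 2.** *The conclusion of Theorem 7 holds in each of the following cases.*

1. *$\mathcal C$ is closed under vertex deletion and edge contraction, and contains all planar graphs but not all graphs. String graphs are an example.*
2. *$\mathcal C$ is closed under topological minors, and contains all planar subcubic graphs but not all subcubic graphs.*

*Proof.* Take $G_0$ empty, so that G2 holds. Let $G'\preceq G$ be subcubic multigraphs. Then $G'^{(2)}$ is obtained from $G^{(2)}$ by vertex deletions and edge contractions. It is also a topological minor of $G^{(2)}$, because it is a subcubic minor. In both cases, $\{G:g(G)=1\}$ is therefore the subcubic part of a minor-closed class, which gives G1.

For G3, take a graph $K\notin\mathcal C$, subcubic in the second case. If $K\preceq G$, then $K$ is obtained from $G^{(2)}$ by the permitted operations, so $g(G)=0$. ∎

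The method also marks a limit for extensions of the connectivity axiom. Let $\mathit{Linked}(R,S_1,\dots,S_4)$ say that $R$ forms a graph with two vertex-disjoint paths, one from $S_1$ to $S_3$ and one from $S_2$ to $S_4$.

**Corollary 3.** *There is a C² sentence $\Phi$ such that $\mathrm{FOMC}(\Phi\wedge\mathit{Linked},n)$ is #P₁-hard.*

*Proof.* Let $\mathcal F$ be the flat class of Example 1. Use the sentences in the proof of Theorem 7, with a fixed part consisting of the four terminals only, and let $S_j$ hold exactly at terminal $j$. A model satisfies $\neg\mathit{Linked}$ exactly when its pole belongs to $\mathcal F$. Propositions 1 and 2 and Lemma 1 give hardness for $\neg\mathit{Linked}$. Subtracting from the count without the axiom gives hardness for $\mathit{Linked}$. ∎

## Conclusion

For axioms defined by graph minors, treewidth decides liftability. The axiom is liftable if the class or its complement has bounded treewidth, and is #P₁-hard otherwise. This gives a complete language for the tractable members of the family, which begins with the forest axiom of [1]. The hard sentences that we construct have very many predicates, and we have not determined how few suffice.

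The unrestricted question of [1] remains open. A natural next case is exclusion of subdivisions. It includes degree bounds, which are liftable despite unbounded treewidth, and its directed version includes acyclicity. Corollary 2 settles only part of it:

> *For which graphs or digraphs $H$ is "$R$ contains no subdivision of $H$" a liftable axiom?*

## Appendix to Section 3

*Proof of Lemma 1.* Choose distinct odd primes $p_1,\dots,p_u$. Call an element *active* if it satisfies some $U_i$. The sentence $\Phi^*$ says that $\Phi$ holds on the active elements, and that inactive elements occur in no original relation.

It also uses fresh binary predicates $Q_1,\dots,Q_{2\max_i p_i}$. For $x\in U_i$ and any $y$, exactly one $Q_j(x,y)$ holds, and its index satisfies $j\le2p_i$. For inactive $x$, none holds.

Put $\pi_{\mathbf k}=\prod_ip_i^{k_i}$. By the hypothesis on $\mathcal A$,
$$\mathrm{FOMC}(\Phi^*\wedge\mathcal A,n)=\sum_{|\mathbf k|\le n}\binom n{|\mathbf k|}a(\mathbf k)\,2^{|\mathbf k|n}\,\pi_{\mathbf k}^{\,n}.$$

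We recover the numbers $a(\mathbf k)$ in order of increasing $s=|\mathbf k|$. Subtract the known terms with $|\mathbf k|<s$ and divide by $2^{sn}$. Modulo $2^n$, the result is
$$\binom ns\sum_{|\mathbf k|=s}a(\mathbf k)\,\pi_{\mathbf k}^{\,n}.$$

Let $\kappa\le(s+1)^u$ be the number of terms in this sum. Query $n=n_0,\dots,n_0+\kappa-1$, where $n_0\ge\max(s,\kappa)$. Each binomial coefficient is positive and at most $(2n_0)^s$. Dividing it out gives the sums modulo $2^t$, where $t=n_0-\lceil s\log_2(2n_0)\rceil$.

These congruences form a Vandermonde system in the unknowns $a(\mathbf k)\pi_{\mathbf k}^{n_0}$, with distinct nodes $\pi_{\mathbf k}$. Its determinant $\Delta$ is a nonzero integer that does not depend on $n_0$ and has polynomially many bits in $s$. Multiplying by the adjugate matrix gives $\Delta\,a(\mathbf k)\pi_{\mathbf k}^{n_0}$ modulo $2^t$.

Since $\pi_{\mathbf k}$ is odd, this determines $a(\mathbf k)$ modulo $2^{t-\lceil\log_2|\Delta|\rceil}$. Finally, $0\le a(\mathbf k)\le2^{O(s^2)}$. So a value of $n_0$ polynomial in $s$ determines $a(\mathbf k)$ exactly. ∎
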